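\documentclass[10pt,oneside]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}

\begin{document}

\title[The Lyapunov Condition without Symmetry]{Sharp Integrability Thresholds under the Lyapunov Condition for Non-symmetric Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a $\mu$-symmetric diffusion operator, Liu proved that the Lyapunov condition $\rL W\le(-c\rho^2+b)W$, with $\rho$ the distance to a point, gives $\mu e^{\delta\rho^2}<\infty$ for $\delta<\sqrt c$. We determine what remains true when the operator has an additional $\mu$-divergence-free drift $Z$ with $\limsup|Z|/\rho^q\le\kappa$ at infinity. For $q=1$ the Gaussian integrability holds for every $\kappa$, with threshold $\sqrt{c-\kappa^2/4}$ if $\kappa^2\le 2c$ and $c/\kappa$ if $\kappa^2\ge 2c$. For $1<q<3$ one gets $\mu e^{\delta\rho^{3-q}}<\infty$ for $\delta<\frac{2c}{(3-q)\kappa}$, and for $q=3$ the moments of order less than $2+2c/\kappa$. Examples on $\R^m$, for every $m\ge2$, show that none of these thresholds can be increased. For $q=1$, Talagrand's inequality follows if $\kappa<2\sqrt c$, while the Poincar\'e inequality can fail at $\kappa=2\sqrt c$. With no bound on $Z$, every smooth positive probability density on $\R^m$, $m\ge 2$, with finite second moment satisfies the Lyapunov condition for some $Z$.
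\end{abstract}

\maketitle

\allowdisplaybreaks

\section{Introduction}
\label{Intro}

The subject of this note is how far the Gaussian integrability under the Lyapunov condition extends beyond symmetric diffusions. Let $E$ be a complete, connected, non-compact Riemannian manifold with volume measure $\rd x$, and let $\rho=d(\cdot,x_0)$ be the distance to a fixed point. On $\R^m$ we take $\rho=|x|$. Let $\rd\mu=e^{-V}\rd x$ be a probability measure with $V\in C^2(E)$, and put $\rL=\Delta-\nabla V\cdot\nabla$. We consider the operators
\begin{equation}
 \rL_Z=\rL+Z\cdot\nabla,\qquad \dv(e^{-V}Z)=0, \label{eqZ}
\end{equation}
where $Z$ is a $C^1$ vector field. These are exactly the operators $\Delta+B\cdot\nabla$, with $B$ of class $C^1$, for which $\mu$ solves the stationary Fokker-Planck equation. Only $Z=0$ gives a $\mu$-symmetric one.

The Lyapunov condition asks for a $C^2$ function $W\ge1$ and constants $c>0$, $b\ge0$ such that
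\begin{equation}
 \rL_ZW\le(-c\rho^2+b)W. \label{eqLya}
\end{equation}
In terms of $U=\log W$, it reads $\rL_ZU+|\nabla U|^2\le-c\rho^2+b$.

The case $Z=0$ is well understood. Cattiaux-Guillin-Wu \cite{CGW} proved that (\ref{eqLya}) implies Talagrand's inequality $W_2H$, which bounds the squared Wasserstein distance $W_2^2(\nu,\mu)$ by a multiple of the relative entropy of $\nu$. On the way they obtained the Gaussian integrability of $\rho$, through the spectral gap and a chain of transport inequalities. Liu \cite{Liu} gave a direct proof and found the optimal range
\begin{equation}
 \mu e^{\delta\rho^2}<\infty\quad\text{for all }\delta<\sqrt c. \label{eqLiu}
\end{equation}
He later showed that the condition characterizes the transport-information inequality $W_2I$ \cite{Liu2}. The proof of (\ref{eqLiu}) rests on the estimate $\int(c\rho^2-b)h^2\rd\mu\le\int|\nabla h|^2\rd\mu$, obtained by the method of Bakry-Barthe-Cattiaux-Guillin \cite{BBCG}, and this is where symmetry is used.

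Drifts of the form (\ref{eqZ}) are a standard way to speed up convergence to $\mu$, see Hwang, Hwang-Ma and Sheu \cite{HHS}. Lee-Trutnau \cite{LT} recently studied them together with Lyapunov type criteria for non-explosion. For non-symmetric operators, Bakry-Cattiaux-Guillin \cite{BCG} derived Poincar\'e type inequalities weighted by a Lyapunov function, and there are classical integral bounds for the stationary measure in terms of $W$, see \cite[Chapter 2]{BKRS}. Applied to (\ref{eqLya}), the latter control $\mu(\rho^2W)$. This says little about the tails of $\mu$, since no growth of $W$ is assumed. We are not aware of an earlier sharp counterpart of (\ref{eqLiu}) for $Z\ne0$.

It turns out that the answer is governed by the growth of $Z$ alone. We assume
\begin{equation}
 \limsup_{\rho\to\infty}\frac{|Z|}{\rho^{q}}\le\kappa, \label{eqGrowth}
\end{equation}
and we impose no bound on $\nabla V$, on $W$ or on the curvature.

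\begin{proposition}\label{propUpper}
Suppose (\ref{eqZ}), (\ref{eqLya}) and (\ref{eqGrowth}) hold.
\begin{enumerate}
\item If $q=1$ and $\kappa\ge0$, then $\mu e^{\delta\rho^2}<\infty$ for any
\[
 \delta<\begin{cases}\sqrt{c-\kappa^2/4}, & \kappa^2\le2c;\\[2pt] c/\kappa, & \kappa^2\ge2c.\end{cases}
\]
\item If $1<q<3$ and $\kappa>0$, then $\mu e^{\delta\rho^{3-q}}<\infty$ for any $\delta<\frac{2c}{(3-q)\kappa}$.
\item If $q=3$ and $\kappa>0$, then $\mu\rho^{2+\delta}<\infty$ for any $0\le\delta<2c/\kappa$.
\end{enumerate}
\end{proposition}

Our main point is that none of these bounds can be improved, even in Euclidean space.

\begin{proposition}\label{propSharp}
Let $m\ge2$ and $c>0$, let $q,\kappa$ be as in one of the cases of Proposition \ref{propUpper}, and let $\delta$ be strictly larger than the corresponding bound. Then there exist smooth $V$, $Z$ and $W$ on $\R^m$, with $W\to\infty$ at infinity, such that (\ref{eqZ}), (\ref{eqLya}) and (\ref{eqGrowth}) hold and the corresponding integral is infinite.
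\end{proposition}

\begin{remark}
Thus (\ref{eqLiu}) remains true whenever $|Z|=o(\rho)$, and a bound $|Z|=O(\rho^q)$ with $q>1$ does not guarantee any Gaussian integrability. For $q>3$ it guarantees no moment of order above two, as the examples with $q=3$ and large $\kappa$ show. For $\kappa>0$ we do not decide what happens when $\delta$ equals the bound.

In all our examples $W\to\infty$, so the diffusion does not explode and $\mu$ is its invariant measure (see \cite{Stannat} or \cite[Chapter 5]{BKRS}). The restriction $m\ge2$ is necessary. On $\R$ one has $Z=Ce^V$, and Lemma \ref{lemApriori} below gives $\int|Z|(1+|x|)^{-1}\rd\mu<\infty$, so that $C=0$.
\end{remark}

By Djellout-Guillin-Wu \cite{DGW}, the Gaussian integrability is equivalent to the transport inequality $W_1H$. So $W_1H$ holds for $q=1$ and every $\kappa$. For $W_2H$ there is a further threshold.

\begin{proposition}\label{propTal}
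If (\ref{eqZ}), (\ref{eqLya}) and (\ref{eqGrowth}) hold with $q=1$ and $\kappa<2\sqrt c$, then $\mu$ satisfies $W_2H$. For every $m\ge2$ and $c>0$, there exist smooth $V$, $Z$ and $W$ on $\R^m$, with $W\to\infty$, which satisfy the same conditions with $\kappa=2\sqrt c$, and for which $\mu$ satisfies no Poincar\'e inequality, hence no $W_2H$.
\end{proposition}

\begin{remark}
The first assertion is an easy reduction to \cite{CGW}, in which $Z$ is absorbed by the Cauchy-Schwarz inequality. The same absorption yields the exponent $\sqrt{c-\kappa^2/4}$. This is strictly smaller than $c/\kappa$ for $2c<\kappa^2<4c$, and it gives nothing for $\kappa^2\ge4c$. By the second assertion, in the last range Proposition \ref{propUpper} cannot be proved through the spectral gap of $\rL$, nor through a Lyapunov condition for $\rL$.
\end{remark}

Finally we drop (\ref{eqGrowth}). Then the Lyapunov condition says nothing about $\mu$ beyond the classical second moment bound.

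\begin{proposition}\label{propFree}
Let $m\ge2$, $c>0$, and let $\rd\mu=e^{-V}\rd x$ be a probability measure on $\R^m$ with $V\in C^\infty$. There exist a smooth $Z$ and a smooth $W$ tending to infinity which satisfy (\ref{eqZ}) and (\ref{eqLya}) for some $b$, if and only if $\mu|x|^2<\infty$.
\end{proposition}

Section \ref{Proof1} proves the integrability, Section \ref{Proof2} gives the two families of examples, and Section \ref{Proof3} treats unrestricted drifts.

\bigskip
\section{Proof of Proposition \ref{propUpper}}
\label{Proof1}

Write $\phi=c\rho^2-b$ and $U=\log W\ge0$. For every Lipschitz function $g$ with compact support, (\ref{eqZ}) gives
\begin{equation}
 \int Z\cdot\nabla g\,\rd\mu=0. \label{eqFlux}
\end{equation}
If moreover $g\ge0$, then (\ref{eqLya}) and an integration by parts give
\begin{equation}
 \int\phi g\,\rd\mu\le\int\left(\nabla g\cdot\nabla U-g|\nabla U|^2-gZ\cdot\nabla U\right)\rd\mu. \label{eqWeak}
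\end{equation}
We use (\ref{eqLya}) only in this form, so a locally Lipschitz $U\ge 0$ as in \cite{CGW,Liu} would do equally well.

Instead of estimating $\mu$ directly, we estimate the measures
\[
 \rd\mu_t=W^{1-t}\rd\mu,\qquad t>0,
\]
and then eliminate the unknown function $W$ between $\mu_t$ and $\mu_{1/t}$. The first lemma extends the estimate of \cite{BBCG,CGW}, which is the case $t=1$, $Z=0$.

\begin{lemma}\label{lemHardy}
For $t>0$ and every Lipschitz function $h$ with compact support,
\begin{equation}
 \int\phi h^2\rd\mu_t\le\frac1t\int|\nabla h|^2\rd\mu_t+\frac{t}{(1+t)^2}\int|Z|^2h^2\rd\mu_t. \label{eqHardyA}
\end{equation}
If $t\ne1$, we also have
\begin{equation}
 \int\phi h^2\rd\mu_t\le\frac1t\int|\nabla h|^2\rd\mu_t+\frac{2}{|1-t|}\int|Z|\,|h|\,|\nabla h|\,\rd\mu_t. \label{eqHardyB}
\end{equation}
\end{lemma}

\begin{proof}
Take $g=h^2W^{1-t}$, so that $\nabla g=W^{1-t}(2h\nabla h+(1-t)h^2\nabla U)$. Add $\lambda$ times (\ref{eqFlux}) to the right side of (\ref{eqWeak}), and put $\beta=1-\lambda(1-t)$. Completing the square in $h\nabla U$, we get
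\begin{align*}
 \int\phi h^2\rd\mu_t
 &\le\int\left[-th^2|\nabla U|^2+h\nabla U\cdot(2\nabla h-\beta hZ)+2\lambda hZ\cdot\nabla h\right]\rd\mu_t\\
 &\le\int\left[\frac{|\nabla h|^2}{t}+\frac{\beta^2}{4t}|Z|^2h^2+\Big(2\lambda-\frac\beta t\Big)hZ\cdot\nabla h\right]\rd\mu_t.
\end{align*}
For $\lambda=\frac1{1+t}$ we have $\beta=\frac{2t}{1+t}$, the last term vanishes, and (\ref{eqHardyA}) follows. For $\lambda=\frac1{1-t}$ we have $\beta=0$, and (\ref{eqHardyB}) follows.
\end{proof}

To remove the compact support we need an a priori bound.

\begin{lemma}\label{lemApriori}
If (\ref{eqGrowth}) holds with $q\le3$, then $\int(1+\rho^2)\,\rd\mu_t<\infty$ for all $t>0$.
\end{lemma}

\begin{proof}
Since $W\ge1$, we may assume $a:=1-t\in(0,1)$. Let $\sigma=\varepsilon\log(1+\rho)$, where $\varepsilon\in(0,1]$ is so small that $|Z||\nabla\sigma|\le\frac c2\rho^2+C$. The function $\psi=U+\sigma$ has compact sublevel sets. For $M>1$ and $n$ with $e^{an}\ge M$, define
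\[
 k(s)=\min\{e^{as},M\}\cdot\min\{1,(n+1-s)_+\},\qquad g=k(\psi).
\]
Applying (\ref{eqFlux}) to the compactly supported function $\int_\psi^\infty k(s)\,\rd s$ gives $\int gZ\cdot\nabla\psi\,\rd\mu=0$. Hence
\[
 -\int gZ\cdot\nabla U\,\rd\mu=\int gZ\cdot\nabla\sigma\,\rd\mu\le\int\Big(\frac c2\rho^2+C\Big)g\,\rd\mu.
\]
Next, with $k$ and $k'$ evaluated at $\psi$, we have almost everywhere on $\{\psi<n+1\}$
\begin{align*}
 \nabla g\cdot\nabla U-g|\nabla U|^2&=-(k-k')|\nabla U|^2+k'\,\nabla\sigma\cdot\nabla U\\
 &\le\frac{k'^2}{4(k-k')}\ \le\ \frac{a^2}{4(1-a)}\,g+\frac M4\mathbf 1_{\{\psi>n\}}.
\end{align*}
Here we used $|\nabla\sigma|\le1$ and the three possibilities $k'=ak$, $k'=0$ and $k'=-M$. (At a corner of $k$ we may put $k'=0$, since $\nabla\psi=0$ almost everywhere on a level set of $\psi$.) So (\ref{eqWeak}) yields
\[
 \int\Big(\frac c2\rho^2-C'\Big)g\,\rd\mu\le\frac M4\,\mu\{\psi>n\},
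\]
with $C'$ independent of $M$ and $n$. Choose $R$ with $\frac c4R^2\ge C'$. On $\{\rho\le R\}$ we have $g\le e^{a\psi}\le C''$, and therefore
\[
 \frac c4\int_{\{\rho>R\}}\rho^2g\,\rd\mu\le C'C''+\frac M4\,\mu\{\psi>n\}.
\]
Let $n\to\infty$ and then $M\to\infty$. Since $e^{a\psi}\ge W^a$, the lemma follows.
\end{proof}

From now on $1\le q\le3$. To treat the three cases together, put
\begin{equation}
 T(r)=\int_1^{\max\{r,1\}}s^{2-q}\,\rd s. \label{eqT}
\end{equation}
For $r\ge1$ this is $\frac{r^{3-q}-1}{3-q}$ if $q<3$, and $\log r$ if $q=3$. The next step is a weighted estimate in the manner of Agmon \cite{Agmon}.

\begin{lemma}\label{lemAgmon}
Let $t>0$ and $\gamma>0$. Suppose that either
\begin{equation}
 q=1\quad\text{and}\quad\frac14\Big(\frac{\gamma^2}{s}+\kappa^2s\Big)<c,\quad\text{where }s=\frac{4t}{(1+t)^2}, \label{eqCondA}
\end{equation}
or
\begin{equation}
 1<q\le3,\quad t\ne1\quad\text{and}\quad\frac{\kappa\gamma}{2}\cdot\frac{1+t}{|1-t|}<c. \label{eqCondB}
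\end{equation}
Then $\int\rho^2e^{(1+t)\gamma T(\rho)/2}\,\rd\mu_t<\infty$.
\end{lemma}

\begin{proof}
Put $\alpha=(1+t)\gamma/2$ and $f_N=\exp\left(\frac\alpha2T(\min\{\rho,N\})\right)$. Then $f_N$ is constant on $\{\rho\ge N\}$, and $|\nabla f_N|\le\frac\alpha2\rho^{2-q}\mathbf 1_{\{\rho>1\}}f_N$.

For $n>N\ge1$ let $h=f_N\min\{1,(2-\rho/n)_+\}$. Apply (\ref{eqHardyA}) if $q=1$, and (\ref{eqHardyB}) if $q>1$. On $\{\rho\ge n\}$ each integrand is bounded in absolute value by $C_N(1+\rho^2)$. Indeed $|Z|^2\le C\rho^2$ there if $q=1$, and $|Z|/n\le C\rho^2$ on $\{n\le\rho\le2n\}$ in all cases. By Lemma \ref{lemApriori} we may let $n\to\infty$, and we obtain
\[
 \int(c\rho^2-b-Q)f_N^2\,\rd\mu_t\le0,
\]
where
\[
 Q=\begin{cases}
 \dfrac{\alpha^2\rho^2}{4t}+\dfrac{t|Z|^2}{(1+t)^2}, & q=1;\\[10pt]
 \Big(\dfrac{\alpha^2\rho^{4-2q}}{4t}+\dfrac{\alpha|Z|\rho^{2-q}}{|1-t|}\Big)\mathbf 1_{\{\rho>1\}}, & q>1.
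 \end{cases}
\]
The function $Q$ is locally bounded and does not depend on $N$. By (\ref{eqGrowth}) and the hypothesis, $\limsup Q/\rho^2<c$. Hence there are $\varepsilon,R>0$ with $c\rho^2-b-Q\ge\varepsilon\rho^2$ on $\{\rho>R\}$. The integral over $\{\rho\le R\}$ is bounded uniformly in $N$, so $\int_{\{\rho>R\}}\rho^2f_N^2\,\rd\mu_t$ is bounded too. It remains to let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propUpper}]
Both (\ref{eqCondA}) and (\ref{eqCondB}) are unchanged when $t$ is replaced by $1/t$. Since $\frac{1}{1+t}(1-t)+\frac{t}{1+t}(1-\frac1t)=0$, the H\"older inequality gives
\[
 \int\rho^2e^{\gamma T(\rho)}\rd\mu\le\left(\int\rho^2e^{(1+t)\gamma T(\rho)/2}\rd\mu_t\right)^{\frac1{1+t}}\left(\int\rho^2e^{(1+1/t)\gamma T(\rho)/2}\rd\mu_{1/t}\right)^{\frac t{1+t}}.
\]
So the left side is finite as soon as (\ref{eqCondA}) or (\ref{eqCondB}) holds for some $t$.

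For $q>1$, letting $t\to0$ shows that this is the case when $\kappa\gamma/2<c$. For $q=1$, the number $s$ takes every value in $(0,1]$, so this is the case when $\Phi(\gamma,\kappa)<c$, where
\begin{equation}
 \Phi(\gamma,\kappa):=\min_{0<s\le1}\frac14\Big(\frac{\gamma^2}{s}+\kappa^2s\Big)=\begin{cases}\kappa\gamma/2, & \gamma\le\kappa;\\ (\gamma^2+\kappa^2)/4, & \gamma\ge\kappa.\end{cases} \label{eqPhi}
\end{equation}
The function $\Phi$ is strictly increasing in $\gamma$. Solving for $\gamma$, we find that $\int\rho^2e^{\gamma T(\rho)}\rd\mu<\infty$ for all $\gamma<\gamma_*$, where
\begin{equation}
 \gamma_*=\begin{cases}\sqrt{4c-\kappa^2}, & \text{if }q=1\text{ and }\kappa^2\le2c;\\ 2c/\kappa, & \text{otherwise}.\end{cases} \label{eqGamma}
\end{equation}
The three assertions follow, with $\delta=\gamma/(3-q)$ for $q<3$ and $\delta=\gamma$ for $q=3$.
\end{proof}

\bigskip
\section{Proof of Propositions \ref{propSharp} and \ref{propTal}}
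\label{Proof2}

Write $r=|x|$, and on $\R^2$ put $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. For both examples it is enough to find smooth $V,Z,U$ on $\R^2$ which satisfy (\ref{eqZ}) and (\ref{eqGrowth}), with $e^{-V}$ integrable, $U\to\infty$, and
\begin{equation}
 \rL_ZU+|\nabla U|^2\le-cr^2\quad\text{for all large }r. \label{eqGoal}
\end{equation}
Indeed, we may add constants to $V$ and $U$ so that $\mu$ is a probability and $W=e^U\ge1$, and $b$ takes care of a compact set. On $\R^m=\R^2\times\R^{m-2}$ we then use
\[
 V(x)+\sqrt c\,|y|^2,\qquad (Z(x),0),\qquad U(x)+\tfrac12\sqrt c\,|y|^2.
\]
This adds $(m-2)\sqrt c-c|y|^2$ to the left side of (\ref{eqGoal}) and preserves (\ref{eqZ}) and (\ref{eqGrowth}). The infinite integrals and the failure of the Poincar\'e inequality pass to the product.

\medskip
In the first example the mass of $\mu$ lies in narrow valleys along the coordinate axes, and $Z$ follows the level lines of the main part $F$ of the potential. On the slopes, $F/2$ is already a Lyapunov function in the sense of (\ref{eqGoal}). On the floor of a valley, where the slope is too small, we correct $F/2$ by a bounded function that decreases along $Z$.

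\begin{proof}[Proof of Proposition \ref{propSharp}]
If $q=1$ and $\kappa=0$, take $V=\sqrt c\,r^2$, $U=V/2$ and $Z=0$, as in \cite{Liu}. Assume now $\kappa>0$, and recall (\ref{eqT}) and (\ref{eqGamma}). Given any $\gamma>\gamma_*$, we construct an example in which the law of $r$ under $\mu$ has a density comparable to
\begin{equation}
 r^{-q}e^{-\gamma T(r)}\qquad(r\to\infty). \label{eqRadial}
\end{equation}
Then $\mu e^{\delta r^{3-q}}=\infty$ for $\delta>\gamma/(3-q)$ if $q<3$, and $\mu r^{2+\delta}=\infty$ for $\delta\ge\gamma$ if $q=3$. Since $\gamma$ is arbitrarily close to $\gamma_*$, this proves the proposition.

{\bf Step 1}. We choose three functions of one variable. Put $\iota=1$ if $q=1$ and $\iota=0$ if $q>1$. There exist $\kappa_1\in(0,\kappa)$, $c_1>c$ and $\varepsilon>0$, with $\varepsilon^2\ge\iota\gamma^2$, such that
\begin{equation}
 \frac14\Big(\iota\gamma^2+p^2+\frac{\gamma^2\kappa_1^2}{p^2+\varepsilon^2}\Big)\ge c_1\quad\text{for all }p\in\R. \label{eqParam}
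\end{equation}
Indeed, for $q=1$ take $\varepsilon=\gamma$. Using $s=\gamma^2/(p^2+\gamma^2)$ in (\ref{eqPhi}), we see that the left side is at least $\Phi(\gamma,\kappa_1)$, which exceeds $c$ when $\kappa_1$ is close to $\kappa$. For $q>1$ the left side is at least $\gamma\kappa_1/2-\varepsilon^2/4$, which exceeds $c$ when $\kappa_1$ is close to $\kappa$ and $\varepsilon$ is small.

Fix $A$ so large that
\[
 A\ge\gamma\kappa_1,\qquad \frac{A^2}4-2\ge c_1,\qquad \kappa_1\Big(1+\frac\gamma A\Big)\le\kappa.
\]
Let $w\ge0$ be a smooth, even, convex function on $\R$ with $w'=A$ on $[1,\infty)$, and put
\[
 k=\frac{\kappa_1}{\sqrt{w'^2+\varepsilon^2}}.
\]
The function $k$ is bounded above and below by positive constants. Outside $(-1,1)$ it is constant and $\gamma k\le\gamma\kappa_1/A\le1$. So we can choose $v\in C_{\mathrm c}^\infty(\R)$ with $v'=-\gamma k/2$ on $[-1,1]$ and $|v'|\le1$ elsewhere. Then
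\begin{equation}
 -\frac14(\iota\gamma^2+w'^2)+v'^2+\gamma kv'\le-c_1\quad\text{on }\R. \label{eqProfile}
\end{equation}
On $[-1,1]$ this is (\ref{eqParam}) with $p=w'$. Elsewhere the left side is at most $-A^2/4+2$.

{\bf Step 2}. We define the diffusion. Let $\zeta=x_1x_2$ and $\eta=x_1^2-x_2^2$, so that
\[
 \Delta\zeta=0,\quad|\nabla\zeta|=r,\quad\nabla r\cdot\nabla\zeta=\frac{2\zeta}r,\quad\nabla^\perp r\cdot\nabla\zeta=\frac\eta r,\quad\eta^2+4\zeta^2=r^4.
\]
Let $\ell\ge1$ be a constant, to be fixed in Step 3. From now on $w,k,v$ and their derivatives are evaluated at $\zeta/\ell$. For large $r$ define
\begin{gather*}
 F=\gamma T(r)+\ell w,\qquad G=\log k+(q-1)\log r,\qquad D=\ell\sgn(\eta)\,v,\\
 V=F+G,\qquad U=\tfrac12F+D.
\end{gather*}
On the diagonals $\{\eta=0\}$ we have $|\zeta|=r^2/2$. So for large $r$ the function $D$ vanishes near the diagonals, and it is smooth. Extend $F$, $V$ and $U$ from the exterior of a large disc to smooth functions on $\R^2$, and put
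\[
 Z=e^{V-F}\nabla^\perp F.
\]
Then $e^{-V}Z=-\nabla^\perp e^{-F}$ has zero divergence, and $Z=r^{q-1}k\,\nabla^\perp F$ for large $r$. Also $U\to\infty$, because $D$ is bounded and $w\ge0$.

For large $r$ we have $\nabla F=\gamma r^{2-q}\nabla r+w'\nabla\zeta$, whence
\begin{equation}
 |\nabla F|^2=\gamma^2r^{4-2q}+w'^2r^2+4\gamma r^{1-q}w'\zeta. \label{eqGradF}
\end{equation}
On $\{|\zeta|\le\ell\}$ this gives $|Z|^2/r^{2q}=k^2(\iota\gamma^2+w'^2)+o(1)\le\kappa_1^2+o(1)$, uniformly as $r\to\infty$. On $\{|\zeta|\ge\ell\}$ we have $k\le\kappa_1/A$ and $|\nabla F|\le(\gamma+A)r$, so $|Z|\le\kappa r^q$. This proves (\ref{eqGrowth}).

The function $\ell w(\zeta/\ell)-A|\zeta|$ is bounded, so $e^{-V}$ is comparable to $r^{1-q}e^{-\gamma T(r)}e^{-A|\zeta|}$ for large $r$. In polar coordinates $\zeta=\frac12r^2\sin2\varphi$, and $\int_0^{2\pi}e^{-A|\zeta|}\rd\varphi$ is comparable to $r^{-2}$. This proves (\ref{eqRadial}), and in particular $e^{-V}$ is integrable.

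{\bf Step 3}. We check (\ref{eqGoal}). Since $Z\cdot\nabla F=0$, we have
\begin{equation}
 \rL_ZU+|\nabla U|^2=-\frac14|\nabla F|^2+|\nabla D|^2+Z\cdot\nabla D+(\Delta U-\nabla G\cdot\nabla U). \label{eqSplit}
\end{equation}
As $w$ is even and convex, $w'\zeta\ge0$, and (\ref{eqGradF}) gives $|\nabla F|^2\ge(\iota\gamma^2+w'^2)r^2$. From $\nabla D=\sgn(\eta)v'\nabla\zeta$ and $\nabla^\perp\zeta\cdot\nabla\zeta=0$ we get
\[
 |\nabla D|^2=v'^2r^2,\qquad Z\cdot\nabla D=\gamma kv'|\eta|\le\gamma kv'r^2+C_\ell.
\]
The last inequality holds because $0\le r^2-|\eta|\le2|\zeta|$, and $\zeta$ is bounded where $v'\ne0$. By (\ref{eqProfile}), the first three terms on the right of (\ref{eqSplit}) add up to at most $-c_1r^2+C_\ell$.

For the remaining terms, we have with a constant $C$ independent of $\ell$
\[
 |\Delta U|\le\frac{Cr^2}\ell+C,\qquad|\nabla U|\le Cr,\qquad|\nabla G|\le\frac{Cr}\ell+\frac2r.
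\]
Therefore $\rL_ZU+|\nabla U|^2\le(-c_1+C'/\ell)r^2+C_\ell'$ for large $r$, with $C'$ independent of $\ell$. Fixing $\ell>C'/(c_1-c)$ gives (\ref{eqGoal}).
\end{proof}

The second example uses the fact that, for a fixed $U$, the Lyapunov condition is linear in the pair formed by the density and the flux $e^{-V}Z$. We add a rotating radial density with long flat stretches to a steep symmetric one. The rotating part dominates only in a thin sector, and there $U$ decreases along the rotation.

\begin{proof}[Proof of Proposition \ref{propTal}]
Suppose first that $\kappa<2\sqrt c$, and choose $a\in(0,1)$ with $\frac{\kappa^2}{4(1-a)}<c$. Since $|Z\cdot\nabla U|\le(1-a)|\nabla U|^2+\frac{|Z|^2}{4(1-a)}$, we have
\[
 \frac{\rL W^a}{W^a}=a\left(\rL U+a|\nabla U|^2\right)\le a\Big(-c\rho^2+b+\frac{|Z|^2}{4(1-a)}\Big)\le-c'\rho^2+b'
\]
for some $c',b'>0$. By \cite{CGW} (Theorem 1.9(1) of the arXiv version), the existence of a $C^2$ function $W^a\ge1$ with this property implies $W_2H$ for $\mu$.

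We turn to the example. As $W_2H$ implies the Poincar\'e inequality \cite{OV}, it suffices to violate the latter.

{\bf Step 1}. Use polar coordinates with $\varphi\in(-\pi,\pi]$, and put $s=r^{1/4}\varphi$. Choose $u,f\in C_{\mathrm c}^\infty(\R)$ such that $u'=-\sqrt c$ on $[-1,1]$, $0\le f\le1$, $f=1$ on $[-\frac12,\frac12]$ and $f=0$ outside $(-1,1)$. For large $r$ the functions
\[
 U=r^{7/4}(K+u(s)),\qquad V_0=r^3+r^{9/4}f(s)
\]
are smooth. We have $\partial_rU=r^{3/4}\left(\frac74(K+u)+\frac14su'\right)$. Fix $K$ so large that $K+u\ge1$ and $\partial_rU\ge r^{3/4}$. Then, uniformly in $\varphi$,
\begin{gather*}
 \partial_\varphi U=r^2u'(s),\qquad|\nabla U|^2=r^2u'(s)^2+O(r^{3/2}),\qquad\Delta U=O(r^{1/4}),\\
 \partial_rV_0=3r^2+O(r^{5/4}),\qquad r^{-1}\partial_\varphi V_0=O(r^{3/2}).
\end{gather*}

Let $\nu(r)$ be a smooth non-increasing function such that
\begin{equation}
 e^{-r^3-r^{9/4}}\le\nu(r)\le e^{-r^3} \label{eqNu}
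\end{equation}
for large $r$, and $\nu$ is constant on $[2^j,2^j+2j]$ for all large integers $j$. For instance, take $\nu=\exp(-\tau^3-\frac12\tau^{9/4})$, where $\tau(r)$ is smooth, non-decreasing, constant on those intervals, and $|\tau(r)-r|\le r^{1/8}$. For large $r$ put
\[
 e^{-V}=e^{-V_0}+\nu(r),\qquad e^{-V}Z=\nu(r)\omega(r)x^\perp,\qquad\omega(r)=2\sqrt c+r^{-1/4}.
\]
Extend $V$ and $U$ smoothly to the plane, and extend $\nu\omega$ to a smooth radial function vanishing near the origin. Then (\ref{eqZ}) holds, $e^{-V}$ is integrable, and $|Z|\le\omega(r)r$ for large $r$. So (\ref{eqGrowth}) holds with $q=1$ and $\kappa=2\sqrt c$.

{\bf Step 2}. For large $r$ we have
\[
 e^{-V}\left(\rL_ZU+|\nabla U|^2+cr^2\right)=e^{-V_0}I_0+\nu I_1,
\]
where
\begin{align*}
 I_0&=\Delta U-\nabla V_0\cdot\nabla U+|\nabla U|^2+cr^2\ \le\ -3r^{11/4}+O(r^{5/2}),\\
 I_1&=\Delta U+\frac{\nu'}\nu\partial_rU+\omega\,\partial_\varphi U+|\nabla U|^2+cr^2\ \le\ (\omega u'+u'^2+c)r^2+O(r^{3/2}).
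\end{align*}
In the last line we used $\nu'\le0$ and $\partial_rU>0$. If $|s|\le1$, then $u'=-\sqrt c$ and $I_1\le-\sqrt c\,r^{7/4}+O(r^{3/2})$, so both terms are negative for large $r$. If $|s|>1$, then $I_1\le Cr^2$, and $\nu\le e^{-V_0}$ by (\ref{eqNu}), so the sum is negative for large $r$. This proves (\ref{eqGoal}).

{\bf Step 3}. Let $B_j$ be the disc with center $z_j=(2^j+j,0)$ and radius $j$. For large $j$, the function $\nu$ is constant on $B_j$ and $|s|\le\frac12$ there. By (\ref{eqNu}) it follows that $\nu\le e^{-V}\le2\nu$ on $B_j$. Hence $h_j=(1-|x-z_j|/j)_+$ satisfies
\[
 \int|\nabla h_j|^2\rd\mu\le\frac C{j^2}\int h_j^2\,\rd\mu,\qquad\mathrm{Var}_\mu(h_j)\ge(1-\mu(B_j))\int h_j^2\,\rd\mu.
\]
Since $\mu(B_j)\to0$, no Poincar\'e inequality can hold.
\end{proof}

\bigskip
\section{Proof of Proposition \ref{propFree}}
\label{Proof3}

A fast divergence-free flow averages a diffusion over the level sets of a first integral. This principle is due to Freidlin-Wentzell \cite[Chapter 8]{FW}; see also Berestycki-Hamel-Nadirashvili \cite{BHN} for principal eigenvalues. We use a similar idea without passing to a limit. The drift $Z$ will redistribute $\rL W$ within each level set of $W$, and we corrugate these level sets to make the averaged diffusion fast enough.

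\begin{proof}
The necessity is classical. If $W\to\infty$, then $g_n=\min\{1,(n+1-U)_+\}$ has compact support and $\nabla g_n\cdot\nabla U\le0$. Also $\int g_nZ\cdot\nabla U\,\rd\mu=0$ by (\ref{eqFlux}). So (\ref{eqWeak}) gives $c\int|x|^2g_n\rd\mu\le b$, and we let $n\to\infty$.

Assume now $\mu|x|^2<\infty$. Let $S$ be the unit sphere, with surface measure $\rd\theta$, gradient $\nabla_\theta$ and Laplacian $\Delta_\theta$. We use coordinates
\[
 x=R(t,\theta)\,\theta,\qquad(t,\theta)\in[1,\infty)\times S,
\]
on $\{|x|\ge1\}$, where $R$ is smooth, $\partial_tR>0$, $R(1,\theta)=1$ and $R\to\infty$ as $t\to\infty$. In these coordinates $\rd\mu=M\,\rd t\,\rd\theta$ with $M=e^{-V}R^{m-1}\partial_tR$. Regarding $t$ as a function of $x$, put
\begin{equation}
 A(t)=\int_S|\nabla t|^2M\,\rd\theta=\int_Se^{-V(R\theta)}R^{m-1}\,\frac{1+R^{-2}|\nabla_\theta R|^2}{\partial_tR}\,\rd\theta. \label{eqA}
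\end{equation}

{\bf Step 1}. We choose $R$. Let $A_0$ be the function (\ref{eqA}) for $R=t$. It is integrable, so $\int_1^\infty\rd t/A_0=\infty$ by the Cauchy-Schwarz inequality. Hence there are $1=t_0<t_1<\cdots\to\infty$ such that, with $I_j=[t_j,t_{j+1}]$,
\[
 \int_{I_j}\frac{\rd t}{A_0}\ge1\quad(j\ge0),\qquad\int_{\{|x|>t_j\}}|x|^2\rd\mu\le2^{-j}\quad(j\ge1).
\]
Fix $j$, and let $\chi\in C^\infty(\R)$ be positive in the interior of $I_j$ and zero elsewhere. For $t\in I_j$ set
\[
 R(t,\theta)=t+\frac\lambda N\chi(t)\sin(N\theta_1),\qquad0\le\lambda\le\sqrt N.
\]
If $N$ is large, then $\frac12\le\partial_tR\le\frac32$, and $R(\cdot,\theta)$ maps $I_j$ onto itself. Since $m\ge2$, the Riemann-Lebesgue lemma gives
\[
 \lim_{N\to\infty}\int_S\cos^2(N\theta_1)|\nabla_\theta\theta_1|^2\rd\theta=\frac12\int_S|\nabla_\theta\theta_1|^2\rd\theta>0.
\]
So (\ref{eqA}) yields $A(t)\ge a_j(1+\lambda^2\chi(t)^2)$ on $I_j$, where $a_j>0$ does not depend on $\lambda$ or on the large number $N$. By dominated convergence, we can fix $N$ such that $\int_{I_j}\rd t/A<1$ for $\lambda=\sqrt N$. This integral is continuous in $\lambda$ and at least $1$ for $\lambda=0$. We may therefore choose $\lambda$ with
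\begin{equation}
 \int_{I_j}\frac{\rd t}{A}=1. \label{eqResist}
\end{equation}
Doing this for every $j$ defines $R$. It is smooth, because each $\chi$ vanishes to infinite order at the ends of its interval.

{\bf Step 2}. We choose $W$. Put
\[
 \bar w(t)=1+\int_1^t\frac{\rd s}{A(s)},\qquad g=c|x|^2\,\bar w(t).
\]
By (\ref{eqResist}) we have $j+1\le\bar w\le j+2$ on $I_j$. Since $\{t\in I_j\}=\{|x|\in I_j\}$ and $\sum(j+2)2^{-j}<\infty$, the function $g$ is $\mu$-integrable on $\{|x|\ge1\}$. Take $t_*\ge1$ with $\int_{\{t>t_*\}}g\,\rd\mu\le\frac12$, and define for $t\ge t_*$
\[
 B(t)=\frac12+\int_t^\infty\!\!\int_SgM\,\rd\theta\,\rd s,\qquad w(t)=1+\int_{t_*}^t\frac{B(s)}{A(s)}\,\rd s.
\]
Then $\frac12\le B\le1$. Hence $w'>0$, $1\le w\le\bar w$ and $w\to\infty$.

Let $W=w(t)$. For $\psi\in C_{\mathrm c}^\infty(t_*,\infty)$, an integration by parts gives
\[
 \int\psi(t)\,\rL W\,\rd\mu=-\int\psi'w'A\,\rd t=\int\psi B'\,\rd t=-\int\psi(t)\,g\,\rd\mu.
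\]
Consequently the smooth function
\[
 f(t,\theta)=-\frac{M\,(\rL W+g)}{w'(t)}
\]
has mean zero over $S$ for every $t>t_*$.

{\bf Step 3}. We choose $Z$. Since $S$ is connected, the equation $\Delta_\theta P=f$ has a unique solution $P(t,\cdot)$ of mean zero, and $P$ is smooth in $(t,\theta)$. Let $\chi_0(t)$ be smooth, equal to $0$ for $t\le t_*+1$ and to $1$ for $t\ge t_*+2$. In the coordinates $(t,\theta)$ define the vector field
\[
 Z=\frac1M\Big(\chi_0f\,\frac{\partial}{\partial t}-\nabla_\theta\,\partial_t(\chi_0P)\Big),
\]
and extend it by zero to the rest of $\R^m$. Its divergence with respect to $\rd\mu=M\,\rd t\,\rd\theta$ is
\[
 \frac1M\big(\partial_t(\chi_0f)-\Delta_\theta\,\partial_t(\chi_0P)\big)=0,
\]
so (\ref{eqZ}) holds. On $\{t\ge t_*+2\}$ the derivative of $W$ along $Z$ is $fw'/M=-\rL W-g$. There we obtain
\[
 \rL_ZW=-g=-c|x|^2\,\bar w(t)\le-c|x|^2W.
\]
Extend $W$ from this set to a smooth function $W\ge1$ on $\R^m$. Then (\ref{eqLya}) holds with some $b$.
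\end{proof}

\bigskip

\end{document}
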